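# Size Lowerbounds for Operator Networks with Arbitrary Branch Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lowerbounds on the size that a deep net needs for fitting noisy data count its parameters, and most of them also bound its weights. We prove a lowerbound on the output dimension $q$ of a stacked DeepONet that does neither. Each of the $q$ branches reads $r$ learned linear measurements of $d$ sensor values and then applies an arbitrary continuous function, such as a subnetwork of any depth, width, activation and weights. The trunk is arbitrary too. For spherical inputs and $O(rd)$ query points, fitting $n$ samples below the noise level with Lipschitz constant $L$ requires
$$q\ \gtrsim\ \frac{n}{rL^2+(CL)^{2r}/d},$$
up to a factor $r\log(ndL)$. A construction shows that the second term is needed and that its exponent $2r$ is optimal. In particular, robust fitting needs about one measurement per sample up to $r\asymp\log d$, and far fewer beyond that. The main tool is a bound on the covering numbers of polynomial images that holds in every normed space, whatever its dimension.

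## 1 Introduction

A DeepONet [4, 14] approximates an operator by a sum of $q$ products. In each product, one factor depends on the input function and the other on the point where the output is evaluated. Mukherjee and Roy [16] asked how $q$ must grow with the number $n$ of noisy samples if the training error is to fall below the noise level. They sought an operator analogue of the law of robustness of Bubeck and Sellke [3], under which an $L$-Lipschitz fit in dimension $d$ needs about $nd/L^2$ parameters. They obtained $q=\Omega(n^{1/4})$ at a fixed parameter count and weight bound, and they left open how to use the internal structure of the nets.

In both of these results every parameter counts equally. A model can therefore escape them by growing anywhere, or by using very large weights. They do not say *where* a robust model has to be large. We answer this for nets whose branches begin with a narrow linear layer.

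**Theorem 1.1 (Informal Statement of Theorems 4.1 and 4.3).** *Suppose each branch of a DeepONet reads $r$ linear measurements of its input. Then everything that a branch computes from these measurements is worth at most $(CL)^{2r-2}$ parameters in the law of robustness, however large that computation is. The exponent cannot be lowered.*

The difficulty is that only the whole predictor is Lipschitz, and only on the set where the data lie. Individual branches may be enormous and wildly oscillating, provided they cancel. So one cannot discretize the branches one at a time.

### 1.1 The Formal Setup of Stacked DeepONets

Let $s\in\mathbb R^d$ list the values of the input function at $d$ sensors, and let $p$ be a query point. In the stacked architecture of [14], each of the $q$ branch outputs has its own subnetwork. Writing out the first linear layer $W_j\in\mathbb R^{r\times d}$ of each subnetwork gives
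$$h(s,p)=t_0(p)+\sum_{j=1}^q b_j(W_js)\,t_j(p).\tag{1}$$
Here $b_j:\mathbb R^r\to\mathbb R$ is the rest of the $j$-th subnetwork, biases included, and $t_0,\dots,t_q$ are the outputs of the trunk.

## 2 Related Works

The bound of [16] has the form $q\gtrsim(\epsilon^2n/(N\log(\cdot)))^{1/4}$, where $N$ is the number of parameters and the logarithm contains the weight bound. It allows general bounded inputs, so our theorem does not contain it. However, it becomes trivial once $N\ge n$. The lowerbounds on $q$ in [11] concern noiseless approximation and do not involve $n$.

Bubeck, Li and Nagaraj [2] conjectured that a two-layer net with $q$ neurons and any Lipschitz activation needs $L\gtrsim\sqrt{n/q}$ on the sphere in order to fit random labels. Up to a logarithm, [3] proves this for polynomially bounded weights. It also shows that at depth three the weight bound cannot be dropped in general. The extensions in [17, 19] of the parameter-counting law keep a bounded parametrization. The closest work to ours is by Shmalo [18]. He removes the weight bound, up to a logarithm, for two-layer nets with piecewise-linear activations, and he treats general activations at very small width.

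Our result differs from these in three ways. *Firstly*, its case $r=1$ gives the conjectured rate, up to a logarithm, for every continuous activation and every width. *Secondly*, and this is the main point, for $r\ge2$ it covers subnetworks of unlimited depth and size. *Thirdly*, it identifies a new term in the law, and so locates the point at which the square-root law stops being true.

Several ingredients are borrowed. The reduction to correlation with the noise, followed by a union bound against isoperimetry, is from [3]. Replacing arbitrary ridge functions by polynomial ones before counting goes back to Maiorov [15]. Euclidean covering numbers of polynomial images are bounded in [20, 21]. Transferring those bounds to a general norm can square the number of parameters in the exponent, and Lemma 5.1 avoids this loss. Its proof uses two devices from complex geometry. One is the insertion of logarithmic poles into a strictly plurisubharmonic function [5]. The other is the curvature of a supremum of Jacobians, as for the Carathéodory volume form [9]. Our construction uses the sampling argument of Maurey and Barron [1].

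**Organization.** Section 3 gives the definitions and Section 4 states the results. Section 5 lists the lemmas and then proves them. Section 6 proves the lowerbound and Section 7 gives the construction. Section 8 discusses what remains open.

## 3 Our Setup

Throughout, $d\ge3$, $\mathbb S\subset\mathbb R^d$ is the unit sphere, and $\mu$ is its uniform probability measure. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Training Datasets).** Let $U$ be a set of $D$ query points. The samples $(s_i,p_i,y_i)\in\mathbb S\times U\times[-1,1]$, $i\le n$, are i.i.d., with $s_i\sim\mu$ independent of $p_i$. We put
$$g(s,p)=\mathbb E[y\mid s,p],\quad z_i=y_i-g(s_i,p_i),\quad\sigma^2=\mathbb Ez_i^2,\quad\hat R(h)=\frac1n\sum_i(y_i-h(s_i,p_i))^2.$$

For example, independent standard Gaussian sensor values have law $\mu$ after normalization, and $U$ can be the grid of the solver that produced the labels.

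**Definition 2 (DeepONets with $r$-Dimensional Branches).** Let $\Theta$ be a linear subspace of the space of tuples $\theta=(W_1,\dots,W_q,t_1,\dots,t_q)$, where $W_j\in\mathbb R^{r\times d}$ and $t_j\in\mathbb R^U$. The class $\mathcal H$ consists of all functions (1) with $\theta\in\Theta$, $t_0\in\mathbb R^U$ and arbitrary continuous $b_1,\dots,b_q$. We put
$$P=\dim\Theta+D\le q(rd+D)+D.$$

Taking $\Theta$ to be the whole space imposes no constraint. A smaller $\Theta$ expresses weight sharing. No parameter of any $b_j$ is counted in $P$.

**Definition 3 (Sensitivity).** $\operatorname{Lip}(h)$ is the largest, over $p\in U$, of the Lipschitz constants of $h(\cdot,p)$ on $\mathbb S$ in the geodesic distance.

The Euclidean Lipschitz constant on $\mathbb S$ lies between $\operatorname{Lip}(h)$ and $\frac\pi2\operatorname{Lip}(h)$.

**Examples.** With $r=1$ we get all DeepONets whose branch has one hidden layer of $q$ neurons, and with $D=1$ as well we get the nets of [2]. Gated units have $r=2$. A convolutional or Fourier layer with $r$ channels, followed by any pointwise network and averaging, has $q=d$, $D=1$ and $P\le rd+2$.

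## 4 The Main Theorem

**Theorem 4.1.** *Let $\epsilon\in(0,1]$, $L\ge1$ and $\Lambda=r\log(dL/\epsilon)+\log(qD)$. Suppose that $\epsilon^2n\ge CD$ and*
$$\epsilon^2nd\ \ge\ C\Lambda L^2\Big(P+q\,(CL/\epsilon)^{2r-2}\Big).\tag{2}$$
*Then*
$$\mathbb P\Big(\exists h\in\mathcal H:\ \operatorname{Lip}(h)\le L,\ \hat R(h)\le\sigma^2-\epsilon\Big)\le4\exp\big(-c\,\epsilon^2n\min\{1,d/L^2\}\big).$$

Solving for $q$ gives the size requirement.

**Theorem 4.2 (Lowerbound on the Output Dimension).** *Let $\epsilon\in(0,1]$, $L\ge1$ and $\epsilon^2n\ge CD$. Suppose that, with probability at least $1/2$, some $h\in\mathcal H$ has $\operatorname{Lip}(h)\le L$ and $\hat R(h)\le\sigma^2-\epsilon$. Then*
$$q\ \ge\ \frac{c\,\epsilon^2}{r\log(dL/\epsilon)+\log n}\cdot\frac{n}{L^2\big(r+D/d+(CL/\epsilon)^{2r-2}/d\big)}.$$

The next theorem shows that the last term in the denominator is needed.

**Theorem 4.3 (A Matching Construction).** *There is an absolute constant $K$ with the following property. Let $T\ge K$ be an even integer, and suppose that*
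$$K(rT+\log d)\le\log n\le\min\Big\{\frac{rT\log d}{K},\,d^{1/4}\Big\},\qquad q\ge(K/T)^r\,nd\log n.\tag{3}$$
*With probability at least $1-1/n$ over $s_1,\dots,s_n$, for every $y\in[-1,1]^n$ there is an $h$ of the form (1), with constant trunk, such that*
$$\operatorname{Lip}(h)\le5\sqrt T\quad\text{and}\quad\max_i|h(s_i,p_i)-y_i|\le d^{-1/4}.$$

To interpret these results, fix $\epsilon<\sigma^2$ and let $D\le d$.

- For $r\le2$ and $L\le\sqrt d$, Theorem 4.2 gives $q\gtrsim n/(L^2\log(nd))$. For general $r$ it gives $qr\gtrsim n/L^2$, up to the logarithmic prefactor, as long as $(CL/\epsilon)^{2r-2}\le d$.
- When the last term dominates, Theorem 4.2 needs $q\gtrsim nd/(CL)^{2r}$. In the range (3), Theorem 4.3 achieves $q\lesssim nd/(cL)^{2r}$. Both statements are up to logarithms. So the exponent $2r$ and the factor $d$ are both correct.
- Let $n=d^A$ and let $L$ be a large constant. If $r$ is at most a small multiple of $\log d$, then $qr\gtrsim n/\log^2d$ measurements are necessary. About $n$ suffice, by the construction with one neuron per sample in [2, §3.2]. If instead $r=\lceil a\log d\rceil$ and $A$ is large in terms of $a$, then Theorem 4.3 with $T\ge eK$ needs only $O(nd^{1-a}\log^2d)$ measurements. The transition is therefore at $r\asymp\log d$.

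## 5 Lemmas Towards Proving Theorem 4.1

The first lemma takes the place of a covering of the weight space. It involves neither the size of the parameters nor the dimension of the ambient space.

**Lemma 5.1.** *Let $X$ be a real normed space and $G:\mathbb R^k\to X$ a polynomial map of degree at most $\Delta$, where $k,\Delta\ge1$. Let $\eta\in(0,1]$. If $G(\theta_1),\dots,G(\theta_Q)$ lie in the unit ball and have pairwise distances greater than $\eta$, then*
$$Q\le\big(2\cdot10^5\,k^5\Delta/\eta^2\big)^k.$$

It follows that a polynomial family of subspaces is essentially finite. The dimension of the subspaces enters only through its logarithm.

**Lemma 5.2.** *Let $X$ be a finite-dimensional real normed space, let $G_1,\dots,G_J:\mathbb R^k\to X$ be polynomial maps of degree at most $\Delta$, and let $V_\theta=\operatorname{span}\{G_j(\theta)\}$. For each $\eta\in(0,1]$ there is a set $\Theta_0\subset\mathbb R^k$ with*
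$$\log|\Theta_0|\le Ck\log(2kJ\Delta/\eta)$$
*such that, for every $\theta$ and every $f\in V_\theta$, some $\theta'\in\Theta_0$ and $f'\in V_{\theta'}$ satisfy $\|f-f'\|\le\eta\|f\|$.*

We use three kinds of operators in the variable $s$. Let $K_M$ average against the probability kernel proportional to $(1+\langle s,s'\rangle)^M$. Let $\Pi_m$ project onto the spherical harmonics of degree $m$. Let $A_t=\sum_me^{-t\lambda_m/d}\Pi_m$, where $\lambda_m=m(m+d-2)$, be the heat semigroup at time $t/d$.

Let $X_M$ be the space of functions on $\mathbb S\times U$ that, for each $p$, are polynomials in $s$ of degree at most $M$ with $\mu$-mean zero. On $X_M$, $\operatorname{Lip}$ is a norm and $\|f\|_\infty\le\pi\operatorname{Lip}(f)$. Let $V_\theta\subset X_M$ be the span of the functions
$$t_j(p)\Big((W_js)^\alpha-\int(W_js')^\alpha\,d\mu(s')\Big),\qquad j\le q,\quad\alpha\in\mathbb N^r,\quad|\alpha|\le M.\tag{4}$$

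**Lemma 5.3.** *(a) $K_M$ and $A_t$ preserve means and do not increase $\operatorname{Lip}$. Moreover,*
$$\|K_Mf-f\|_\infty\le\pi\sqrt{d/M}\operatorname{Lip}(f),\qquad\|A_tf-f\|_\infty\le\pi\sqrt t\operatorname{Lip}(f).$$
*(b) If $h\in\mathcal H$ has parameter $\theta$ and $\bar h(p)=\int h(s,p)\,d\mu(s)$, then $K_Mh-\bar h\in V_\theta$.*

*(c) $\dim\Pi_mV_\theta\le q\binom{m+r-1}{r-1}$ for all $m\ge1$.*

We will need $M\ge d$, so the dimension of $V_\theta$ is far larger than the count in (2). The next lemma shows that for a *fixed* $\theta$, few of these dimensions matter. Put
$$S_r(t)=\sum_{m\ge1}\binom{m+r-1}{r-1}\frac{e^{-tm}}m.$$

**Lemma 5.4.** *Fix $\theta$, signs $\xi_i$, points $p_i\in U$ and $t\in(0,1]$. For independent $s_i\sim\mu$, let*
$$Z=\sup\Big\{\sum_i\xi_i\,(A_tf)(s_i,p_i):\ f\in V_\theta,\ \operatorname{Lip}(f)\le L\Big\}.$$
*Then for all $\lambda\ge0$,*
$$\log\mathbb Ee^{\lambda Z}\le\lambda L\sqrt{2nqS_r(t)/d}+\frac{3\lambda^2nL^2}{2d}.$$
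*Also $S_1(t)\le\log(2/t)$, and $S_r(t)\le2(2/t)^{r-1}$ for $r\ge2$.*

The last lemma is the reduction used in [3, 16]. Write $[u]=\max\{-1,\min\{1,u\}\}$.

**Lemma 5.5.** *Outside an event of probability at most $2e^{-n\epsilon^2/288}$, every $h$ with $\hat R(h)\le\sigma^2-\epsilon$ satisfies $\sum_iz_i[h(s_i,p_i)]\ge\epsilon n/4$.*

### 5.1 Proofs of the Lemmas

#### 5.1.1 Proof of Lemma 5.1

For a smooth real function $u$ on an open subset of $\mathbb C^k$, let $\mathsf Hu=(\partial^2u/\partial\theta_i\partial\bar\theta_j)$, and let $\mathsf Hu(v)$ be the associated Hermitian form. Such a $u$ is plurisubharmonic (psh) exactly when $\mathsf Hu\ge0$. The logarithm of a sum of squared moduli of holomorphic functions is psh. We use the standard bound on the total Monge–Ampère mass of a psh function of logarithmic growth [10, §5.6].

**Fact.** *Let $u$ be continuous and psh on $\mathbb C^k$, with $u\le\beta\log(1+|\theta|^2)+O(1)$. If $u$ is smooth on an open set $\Omega$, then*
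$$\int_\Omega\det\mathsf Hu\le\beta^kI_k,\qquad\text{where }I_k=\int_{\mathbb C^k}\det\mathsf H\log(1+|\theta|^2)=\frac{\pi^k}{k!}.$$

We will construct such a function with a fixed amount of mass near each $\theta_a$.

*Step 1: Coordinates.* For each pair $a\ne b$, choose a functional of norm one whose value on $G(\theta_a)-G(\theta_b)$ exceeds $\eta$. Compose these functionals with $G$ and extend the resulting polynomials to $\mathbb C^k$. Append the $k$ coordinates of $\delta\theta$, with $\delta>0$ so small that $\delta|\theta_a|\le1$ for all $a$. This gives a polynomial embedding $F:\mathbb C^k\to\mathbb C^N$ of degree at most $\Delta$ with
$$\|F(\theta_a)\|_\infty\le1,\qquad\|F(\theta_a)-F(\theta_b)\|_\infty>\eta\quad(a\ne b).$$

*Step 2: A psh function whose Hessian dominates the sup norm.* For a $k$-element set $I\subset\{1,\dots,N\}$, let $F_I=(F_i)_{i\in I}$ and let $J_I$ be its Jacobian determinant. Discard those $I$ with $J_I\equiv0$. Put $\ell=N+1$ and
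$$E_I=|J_I|^2(1+|F_I|^2),\qquad\varphi=\frac1\ell\log\sum_IE_I^\ell.$$
One of the $J_I$ is the constant $\delta^k$, so $\varphi$ is smooth. It is psh, and
$$\varphi\le(k+1)\Delta\log(1+|\theta|^2)+O(1).$$
We claim that wherever $\|F\|_\infty<2$,
$$\mathsf H\varphi(v)\ge\frac{\|dF(v)\|_\infty^2}{500k^4}.\tag{5}$$

By continuity, it suffices to check this at points where no $J_I$ vanishes. There $\mathsf H\log|J_I|^2=0$ and $1+|F_I|^2\le5k$. Let $w_I=E_I^\ell/\sum_{I'}E_{I'}^\ell$. Convexity of the log-sum-exp function gives
$$\mathsf H\varphi(v)\ge\sum_Iw_I\,\mathsf H\log(1+|F_I|^2)(v)\ge\sum_Iw_I\frac{|dF_I(v)|^2}{(1+|F_I|^2)^2}\ge\sum_Iw_I\frac{|dF_I(v)|^2}{25k^2}.$$

Call $I$ *heavy* if $E_I\ge\frac12\max_{I'}E_{I'}$. The other sets have total weight at most $2^N2^{-\ell}=1/2$. If $I$ is heavy, then $|J_{I'}|^2\le E_{I'}\le10k|J_I|^2$ for every $I'$. By Cramer's rule, each $dF_j$ is then a combination $\sum_{i\in I}c_i\,dF_i$ with $|c_i|^2\le10k$. Hence $\|dF(v)\|_\infty^2\le10k^2|dF_I(v)|^2$ for heavy $I$, and (5) follows.

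*Step 3: Poles.* Put
$$\rho_a=\|F-F(\theta_a)\|_{2\ell},\qquad x_a=\log(4\rho_a^2/\eta^2).$$
The function $x_a$ is smooth and psh away from $\theta_a$, and it equals $\log|\theta-\theta_a|^2+O(1)$ near $\theta_a$. Hölder's inequality and $N^{1/(2\ell)}\le2$ give
$$|\partial x_a(v)|\le\|dF(v)\|_{2\ell}/\rho_a\le2\|dF(v)\|_\infty/\rho_a.$$

Choose a smooth $\psi$ with $\psi'=1$ on $(-\infty,-1]$, $\psi=0$ on $[0,\infty)$ and $-2\le\psi''\le0$. Where $\psi''(x_a)\ne0$ we have $\rho_a^2\ge\eta^2/(4e)$. Therefore
$$\mathsf H(\psi\circ x_a)(v)=\psi'(x_a)\,\mathsf Hx_a(v)+\psi''(x_a)|\partial x_a(v)|^2\ge-\frac{88}{\eta^2}\|dF(v)\|_\infty^2.$$
The function $\psi\circ x_a$ is nonpositive and is supported in $\{\rho_a\le\eta/2\}$. These supports are disjoint, and $\|F\|_\infty\le3/2$ on them. By (5), the function
$$\Phi=\frac{44000k^4}{\eta^2}\,\varphi+\sum_a\psi\circ x_a$$
is psh away from the points $\theta_a$. It equals $\log|\theta-\theta_a|^2+O(1)$ near $\theta_a$, and it obeys the growth bound of the Fact with $\beta=10^5k^5\Delta/\eta^2$.

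*Step 4: Counting.* Take disjoint closed balls $B_a$ centered at the $\theta_a$. For $0<\tau\le1$ let
$$u_{a,\tau}=\tfrac12\log(|\theta-\theta_a|^2+\tau)-A,$$
where $A$ is so large that $u_{a,1}<\Phi$ on $\partial B_a$ for every $a$. Replacing $\Phi$ by $\max\{\Phi,u_{a,\tau}\}$ on each $B_a$ gives a continuous psh function with the same growth.

Since $u_{a,\tau}\ge\frac12\log|\theta-\theta_a|^2-A$, this function equals $u_{a,\tau}$ on a ball around $\theta_a$ whose radius does not depend on $\tau$. By scaling, the integral of $\det\mathsf Hu_{a,\tau}$ over that ball tends to $2^{-k}I_k$ as $\tau\to0$. The Fact gives $Q2^{-k}\le\beta^k$, as required. ∎

#### 5.1.2 Proof of Lemma 5.2

Let $\kappa=\max_\theta\dim V_\theta$. We may assume $\kappa\ge1$. Relabel so that $\omega(\theta)=G_1(\theta)\wedge\dots\wedge G_\kappa(\theta)$ is not identically zero. The set $\Omega=\{\omega\ne0\}$ is dense, and on it these $\kappa$ vectors span $V_\theta$.

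View elements of $\bigwedge^\kappa X$ as alternating forms on $X^*$, with the norm
$$\|\omega\|=\max\{|\omega(\ell_1,\dots,\ell_\kappa)|:\ \|\ell_a\|\le1\}.$$
The unit vectors $\hat\omega(\theta)=\omega(\theta)/\|\omega(\theta)\|$, $\theta\in\Omega$, lie in the image of the polynomial map $(u,\theta)\mapsto u\,\omega(\theta)$. This map has $k+1$ variables and degree at most $J\Delta+1$. Choose a maximal set $\Theta_0\subset\Omega$ on which the vectors $\hat\omega$ are more than $\eta/(2\kappa)$ apart. Lemma 5.1 gives the stated bound on $|\Theta_0|$.

Let $\theta\in\Omega$, and pick $\theta'\in\Theta_0$ with $\|\hat\omega(\theta)-\hat\omega(\theta')\|\le\eta/(2\kappa)$. Choose $\ell_1,\dots,\ell_\kappa$ of norm at most one with $\hat\omega(\theta)(\ell_1,\dots,\ell_\kappa)=1$. Define $e_a\in X$ by
$$\ell(e_a)=\hat\omega(\theta)(\ell_1,\dots,\ell_{a-1},\ell,\ell_{a+1},\dots,\ell_\kappa)\qquad(\ell\in X^*),$$
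and define $e_a'$ in the same way from $\hat\omega(\theta')$.

Expanding the determinants shows that $e_a\in V_\theta$ and $e_a'\in V_{\theta'}$. Also $\ell_b(e_a)=\delta_{ab}$ and $\|e_a-e_a'\|\le\eta/(2\kappa)$. Thus each $f\in V_\theta$ equals $\sum_a\ell_a(f)e_a$, and $f'=\sum_a\ell_a(f)e_a'$ satisfies $\|f-f'\|\le\frac\eta2\|f\|$.

If $\theta\notin\Omega$, use density to approximate $f$ within $\frac\eta4\|f\|$ by an element of some $V_{\theta''}$ with $\theta''\in\Omega$, and apply the above to that element. The total error is at most $(\frac14+\frac58)\eta\|f\|$. ∎

#### 5.1.3 Proof of Lemma 5.3

(a) Both operators average $f(s')$ against a probability kernel that depends only on $\langle s,s'\rangle$, so they preserve means and commute with rotations. Two points at angle $\vartheta$ are related by a rotation that moves no point by more than $\vartheta$. Hence neither operator increases $\operatorname{Lip}$.

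Put $u=(1+\langle s,s'\rangle)/2$. The angle between $s$ and $s'$ is at most $\pi\sqrt{1-u}$. Under $K_M$, the law of $u$ is $\mathrm{Beta}(M+\frac{d-1}2,\frac{d-1}2)$, so $\mathbb E(1-u)\le d/M$. Under $A_t$ we have $\mathbb E\langle s,s'\rangle=e^{-t(d-1)/d}$, so $\mathbb E(1-u)\le t$. Jensen's inequality gives both estimates.

(b), (c) Integrate $b(Ws')$ against a kernel that is a polynomial of degree $m$ in $\langle s,s'\rangle$. The result is a polynomial in $s$ of degree at most $m$, invariant under the orthogonal group of $\ker W$. It is therefore a polynomial in $\tilde s$ and $|s-\tilde s|^2$, where $\tilde s$ is the projection of $s$ onto the row space of $W$. On $\mathbb S$ we have $|s-\tilde s|^2=1-|\tilde s|^2$, and $\tilde s$ is a linear function of $Ws$. So on $\mathbb S$ the result is a polynomial of degree at most $m$ in $Ws$.

Applied to $K_M$, this proves (b). The projection $\Pi_m$ also has such a kernel, is idempotent, and annihilates polynomials of degree less than $m$. So $\Pi_mV_\theta$ lies in the span of the functions $t_j(p)\,\Pi_m(W_js)^\alpha$ with $|\alpha|=m$. This proves (c). ∎

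#### 5.1.4 Proof of Lemma 5.4

Use the inner product $\langle f,f'\rangle=\frac1n\sum_i\int f(s,p_i)f'(s,p_i)\,d\mu(s)$, ignoring query points that do not occur among the $p_i$. Let $(e_{m,a})_a$ be an orthonormal basis of $\Pi_mV_\theta$, and put $\zeta_{m,a}=\sum_i\xi_ie_{m,a}(s_i,p_i)$. For $m\ge1$ the summands are independent and centered, so $\mathbb E\zeta_{m,a}^2=n$.

If $f\in V_\theta$ and $\operatorname{Lip}(f)\le L$, then
$$\sum_{m,a}\lambda_m\langle f,e_{m,a}\rangle^2=\frac1n\sum_i\int|\nabla_{\mathbb S}f(s,p_i)|^2\,d\mu(s)\le L^2.$$
The sum defining $Z$ equals $\sum_{m,a}e^{-t\lambda_m/d}\langle f,e_{m,a}\rangle\zeta_{m,a}$. Cauchy–Schwarz, Lemma 5.3(c) and $\lambda_m\ge md/2$ give
$$\mathbb EZ\le L\Big(\sum_{m,a}\frac{n\,e^{-2t\lambda_m/d}}{\lambda_m}\Big)^{1/2}\le L\sqrt{2nqS_r(t)/d}.$$

The function $Z$ is $L\sqrt n$-Lipschitz on the Riemannian product $\mathbb S^n$, whose Ricci curvature is $d-2\ge d/3$. The concentration inequality under positive Ricci curvature [12, Ch. 2] gives
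$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2nL^2}{2(d-2)}.$$

Finally, $1-e^{-t}\ge t/2$, so $S_1(t)=-\log(1-e^{-t})\le\log(2/t)$. For $r\ge2$,
$$\frac1m\binom{m+r-1}{r-1}=\Big(\frac1m+\frac1{r-1}\Big)\binom{m+r-2}{r-2},$$
so $S_r(t)\le2(1-e^{-t})^{-(r-1)}$. ∎

#### 5.1.5 Proof of Lemma 5.5

Write $g_i=g(s_i,p_i)$ and $h_i=h(s_i,p_i)$. By Hoeffding's inequality, each of the bounds $\frac1n\sum z_i^2\ge\sigma^2-\epsilon/6$ and $\frac1n\sum z_ig_i\ge-\epsilon/6$ fails with probability at most $e^{-n\epsilon^2/288}$. Clipping does not increase the loss. So when both bounds hold,
$$\hat R(h)\ge\frac1n\sum_i(z_i+g_i-[h_i])^2\ge\sigma^2-\frac\epsilon2-\frac2n\sum_iz_i[h_i].$$
The claim follows. ∎

## 6 Proof of the (Main) Theorem 4.1

Set
$$\eta=\frac{\epsilon}{128\pi L},\qquad t=\eta^2,\qquad M=\lceil d/\eta^2\rceil.$$

**A finite list of subspaces.** There are at most $q(M+1)^r$ generators in (4), and each is a polynomial of degree at most $M+1$ in $\theta\in\Theta$. Apply Lemma 5.2 in the space $(X_M,\operatorname{Lip})$ to obtain $\Theta_0\subset\Theta$. Let $\mathcal A$ be a minimal $\epsilon/32$-net of the cube $[-1-2\pi L,\,1+2\pi L]^U$ in the sup norm. Neither set depends on the data, and for an absolute constant $C_1$,
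$$\log(|\Theta_0||\mathcal A|)\le C_1P\Lambda.\tag{6}$$
For $\theta'\in\Theta_0$, let
$$\mathcal F_{\theta'}=\{A_tf':\ f'\in V_{\theta'},\ \operatorname{Lip}(f')\le2L\}.$$

**Approximating a predictor.** Let $h\in\mathcal H$ have $\operatorname{Lip}(h)\le L$. By Lemma 5.3, $f=K_Mh-\bar h$ lies in some $V_\theta$ and has $\operatorname{Lip}(f)\le L$. Choose $\theta'\in\Theta_0$ and $f'\in V_{\theta'}$ with $\operatorname{Lip}(f-f')\le\eta L$. Since the approximation holds in the Lipschitz norm, $\operatorname{Lip}(f')\le2L$. Hence $F=A_tf'$ belongs to $\mathcal F_{\theta'}$, and
$$\|h-\bar h-F\|_\infty\le\pi\eta L+\pi\eta L+2\pi\eta L=\epsilon/32.$$
Because $|F|\le2\pi L$, truncating $\bar h$ to the cube above does not change $[\bar h+F]$. So some $a\in\mathcal A$ satisfies $\|[h]-[a+F]\|_\infty\le\epsilon/16$.

Suppose also that $\hat R(h)\le\sigma^2-\epsilon$. Recall that $|z_i|\le2$. Outside the event of Lemma 5.5, we get $\sum_iz_i[a(p_i)+F(s_i,p_i)]\ge\epsilon n/8$. Put $\chi_i(u)=[a(p_i)+u]-[a(p_i)]$. Then at least one of the following holds:
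$$\max_{w\in\{\pm1\}^U}\sum_iz_iw(p_i)\ge\frac{\epsilon n}{16},\qquad Z_{a,\theta'}:=\sup_{F\in\mathcal F_{\theta'}}\sum_iz_i\,\chi_i(F(s_i,p_i))\ge\frac{\epsilon n}{16}.$$

**Bounding the probabilities.** By Hoeffding's inequality, the first event has probability at most $2^De^{-n\epsilon^2/2048}$. This is at most $e^{-cn\epsilon^2}$ because $\epsilon^2n\ge CD$.

For the second event, fix $(a,\theta')$ and condition on the inputs. The $z_i$ are then independent, centered and bounded by $2$, and $e^{\lambda Z_{a,\theta'}}$ is convex in each of them. Replacing $z_i$ by $2\xi_i$, with independent uniform signs $\xi_i$, can therefore only increase its expectation.

Each $\chi_i$ is 1-Lipschitz and vanishes at zero. The contraction principle [13, proof of Theorem 4.12] says that, for convex increasing $\Psi$ and suprema over a bounded set of vectors $u$,
$$\mathbb E\,\Psi\Big(\sup_u\sum_i\xi_i\chi_i(u_i)\Big)\le\mathbb E\,\Psi\Big(\sup_u\sum_i\xi_iu_i\Big).$$
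So we may remove the $\chi_i$. We now condition on the $\xi_i$ and $p_i$ instead, and apply Lemma 5.4 with $2\lambda$ and $2L$:
$$\log\mathbb Ee^{\lambda Z_{a,\theta'}}\le4\lambda L\sqrt{2nqS_r(t)/d}+24\lambda^2nL^2/d.$$
By (2) and the bounds on $S_r(t)$, the first term is at most $\lambda\epsilon n/32$. Optimizing over $\lambda$ gives
$$\mathbb P\big(Z_{a,\theta'}\ge\epsilon n/16\big)\le\exp\big(-10^{-5}\epsilon^2nd/L^2\big).$$
By (2), the right side of (6) is at most $\frac12\cdot10^{-5}\epsilon^2nd/L^2$. A union bound over $(a,\theta')$ completes the proof. ∎

**Proof of Theorem 4.2.** We may assume $q\le n$, since otherwise the bound is trivial. Then $\Lambda\le r\log(dL/\epsilon)+2\log n$. If (2) held with a large enough constant, the probability in Theorem 4.1 would be less than $1/2$. So (2) fails. Substituting $P\le2q(rd+D)$ and rearranging gives the claim. ∎

## 7 The Matching Construction

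We now prove Theorem 4.3. We write a smooth approximate interpolant as the expectation of a random branch with small variance, and then average $q$ copies of that branch.

Put $\rho_0=d^{-1/3}$, $\bar m=5rT$ and $R=10\sqrt{\log n}$. We write $\Gamma$ for any quantity bounded by $d^Ce^{CrT}$, where $C$ does not depend on $K$. For large $K$, condition (3) gives
$$\log d\ge K^2,\qquad\Gamma\le n^{0.01},\qquad(2\rho_0)^{rT/2}\le n^{-10}.\tag{7}$$
A standard Gaussian vector in $\mathbb R^r$ has norm above $R$ with probability at most $2^{r/2}e^{-R^2/4}\le n^{-24}$.

Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^r$. We use two standard facts [8]. Hypercontractivity states that a polynomial $Y$ of degree $m$ in Gaussian variables satisfies $\|Y\|_b\le(b-1)^{m/2}\|Y\|_2$ for $b\ge2$. Mehler's formula states that the density of a $\rho$-correlated standard Gaussian pair, relative to an independent pair, is
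$$\sum_\alpha\rho^{|\alpha|}H_\alpha(u)H_\alpha(u')=(1-\rho^2)^{-r/2}\exp\Big(\frac{2\rho\langle u,u'\rangle-\rho^2(|u|^2+|u'|^2)}{2(1-\rho^2)}\Big).\tag{8}$$

**Step 1: Geometry of the sample.** With probability at least $1-1/n$:

(i) $|\langle s_i,s_j\rangle|\le\rho_0$ for all $i\ne j$;

(ii) for every unit vector $v$, at most $d$ indices satisfy $|\langle v,s_i\rangle|>\rho_0$.

Indeed, $\mathbb P(|\langle v,s_i\rangle|>u)\le2e^{-du^2/2}$, so (i) fails with probability at most $n^2e^{-d^{1/3}/2}$. A union bound over a $\rho_0/2$-net and over sets of $d$ indices shows that (ii) fails with probability at most $(10d^{1/3}ne^{-d^{1/3}/8})^d$. Both are less than $1/(2n)$ because $\log n\le d^{1/4}$ and $d$ is large.

Fix such a sample and any labels. By (i) and (7), the Gram matrix of the tensors $s_i^{\otimes m}$ has norm at most $2$ whenever $m\ge rT/2$. In particular, $\sum_i\langle s,s_i\rangle^{rT}\le2$ for all $s\in\mathbb S$.

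**Step 2: A wide bump with no low-degree terms.** Let $B$ be the Bernstein polynomial of degree $4r$ of the function $\max\{0,2u-1\}$. On $[0,1]$ it satisfies $0\le B\le1$ and $0\le B'\le2$, with $B(1)=1$. It is divisible by $u^{2r+1}$, and the absolute values of its coefficients sum to at most $3^{4r}$. Define
$$\phi(\rho)=B(\rho^T)\cdot\frac1T\sum_{a=0}^{T-1}\rho^a=\sum_mc_m\rho^m,\qquad F(s)=\sum_iy_i\,\phi(\langle s,s_i\rangle).$$
Then $c_m=0$ unless $2rT<m\le\bar m$. Also $\sum|c_m|\le3^{4r}$ and $\sum c_m^2\le3^{8r}/T$. By (i) and (7), $|F(s_i)-y_i|\le1/n$.

Since $a|\rho|^{a-1}\sqrt{1-\rho^2}\le\sqrt a$ for $a\ge1$, each summand of $F$ has spherical gradient at most $3\sqrt T$. For $|\rho|\le0.8$ and $T\ge K$, we have $|\phi'(\rho)|\le\bar m3^{4r}|\rho|^{2rT}\le|\rho|^{rT}$. For any $s$, at most one index has $|\langle s,s_i\rangle|>0.8$. Hence
$$\operatorname{Lip}(F)\le3\sqrt T+2.$$

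**Step 3: A random branch.** Let $W\in\mathbb R^{r\times d}$ have independent standard Gaussian entries. Put
$$\gamma_\alpha=c_{|\alpha|}\Big/\binom{|\alpha|+r-1}{r-1},\qquad Y_\alpha=\sum_iy_iH_\alpha(Ws_i),\qquad b_W(u)=\sum_\alpha\gamma_\alpha Y_\alpha H_\alpha(u).$$
By (8), $\mathbb E\,b_W(Ws)=F(s)$ on $\mathbb S$. The binomial coefficient is at least $T^{r-1}$ when $\gamma_\alpha\ne0$. Thus
$$\sum_\alpha|\gamma_\alpha|\le3^{4r},\qquad\sum_\alpha\gamma_\alpha^2\le3^{8r}T^{-r}.$$

Fix orthonormal vectors $s,v$. Let $X$ be either the value $b_W(Ws)$ or the derivative $\langle\nabla b_W(Ws),Wv\rangle$. Then $\mathbb EX$ is $F(s)$ or $\partial_vF(s)$, respectively. We claim that
$$\mathbb EX^2\le C^rT^{1-r}n.\tag{9}$$

Write $X=\sum_iy_iX_i$, where $X_i=\sum_\alpha\gamma_\alpha Q_\alpha H_\alpha(Ws_i)$ and $Q_\alpha$ is $H_\alpha(Ws)$ or $\langle\nabla H_\alpha(Ws),Wv\rangle$. In both cases the $Q_\alpha$ are orthogonal and $\mathbb EQ_\alpha^2\le\bar m$. By hypercontractivity, $\|X_i\|_4\le\Gamma$.

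Call $i$ *good* if $|\langle s,s_i\rangle|$ and $|\langle v,s_i\rangle|$ are both at most $\rho_0$. By (ii), the other indices contribute at most $2d\Gamma$ to $\|X\|_2$.

For good $i$, write the projection of $s_i$ onto $\operatorname{span}(s,v)$ as $\rho e$, with $e$ a unit vector in this span and $0\le\rho\le2\rho_0$. The density of $(Ws,Wv,Ws_i)$ relative to three independent Gaussian vectors is (8) evaluated at $(We,Ws_i)$. When both arguments have norm at most $R$, this density is at most $2$, because $\rho R^2\le200d^{-1/12}$. Applying Cauchy–Schwarz on the complementary event gives
$$\mathbb EX_i^2\le2\bar m\sum_\alpha\gamma_\alpha^2+\Gamma n^{-12}.$$

For distinct good $i,j$, the projection of $s_i$ onto $\operatorname{span}(s,v,s_j)$ has norm at most $2\rho_0$. By (8), $\mathbb E[H_\alpha(Ws_i)\mid Ws,Wv,Ws_j]$ has $L^2$ norm at most $(2\rho_0)^{|\alpha|}$. Hence $|\mathbb EX_iX_j|\le\Gamma n^{-10}$. Summing these estimates and using $T^{1-r}n\ge n^{0.99}$ proves (9).

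**Step 4: Truncation.** Let $\mathcal G$ be the event that $\|W\|_F\le d$ and that $|Y_\alpha|\le n^{2/3}$ whenever $\gamma_\alpha\ne0$. There are at most $2^{\bar m+r}$ such $\alpha$, and Step 1 gives $\mathbb EY_\alpha^2\le2n$ for each. Hypercontractivity for the 30th moment, together with the Gaussian tail bound for $\|W\|_F$, gives $\mathbb P(\mathcal G^c)\le\Gamma n^{-5}$.

Let $\chi$ be a smooth cutoff that equals $1$ on $\{|u|\le R\}$ and vanishes on $\{|u|\ge2R\}$, with derivatives up to order two bounded by $C$. Put $\tilde b_W=1_{\mathcal G}\,\chi\,b_W$.

Taking $u'=u$ and $\rho=10^{-5}$ in (8) shows that $H_\alpha(u)^2\le\Gamma n^{0.004}$ for $|u|\le2R$ and $|\alpha|\le\bar m$. Also $\partial_jH_\alpha=\sqrt{\alpha_j}H_{\alpha-e_j}$. So the function $s\mapsto\tilde b_W(Ws)$ and its first two derivatives are bounded by $n^{3/4}$ on $\mathbb R^d$.

Define $\tilde X$ like $X$, but with $\tilde b_W$ in place of $b_W$. Then $\mathbb P(\tilde X\ne X)\le n^{-4}$. By (9) and hypercontractivity, $\|X\|_4\le n^{3/4}$. Hölder's inequality gives $\|\tilde X-X\|_2\le2n^{-1/4}$.

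**Step 5: Averaging.** Take independent copies $W_1,\dots,W_q$ and set
$$h(s)=\frac1q\sum_{j=1}^q\tilde b_{W_j}(W_js).$$
This has the form (1). Let $0<x\le10d\log n$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, the average of $q$ copies of $\tilde X$ differs from $\mathbb EX$ by at most
$$\sqrt{\frac{C^rT^{1-r}nx}{q}}+\frac{Cn^{3/4}x}{q}+2n^{-1/4}\ \le\ \sqrt{\frac{Tx}{10d\log n}}+n^{-1/5}.$$
The last inequality uses the bound on $q$ in (3).

Apply this with $x=3\log n$ to the values at the $n$ sample points. Apply it with $x=10d\log n$ to the derivatives at a $1/n$-net of orthonormal pairs $(s,v)$, which can be taken to have at most $(4n)^{2d}$ elements. All these estimates hold together with positive probability. Since $T\le d^{1/4}$, they give
$$|h(s_i)-y_i|\le\sqrt{T/d}+n^{-1/5}+1/n\le d^{-1/4}.$$
The derivative bounds of Step 4 extend the estimate from the net to all pairs $(s,v)$. Therefore
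$$\operatorname{Lip}(h)\le\operatorname{Lip}(F)+\sqrt T+n^{-1/5}+2n^{-1/4}\le5\sqrt T.\qquad∎$$

## 8 Discussion

Theorem 4.1 says where a robust operator net must be large. If its branches read fewer than about $\log d$ measurements each, then no amount of computation after those measurements can make up for having too few of them. The proof separates the two kinds of parameters. Those that select a subspace are counted by Lemma 5.2, and those that move within it are charged only through Lemma 5.4.

Several questions remain. The factor $\Lambda$ is probably not optimal. The term $(CL)^{2r-2}$ is shown to be sharp only in the range (3), and it may be smaller when $\log n\ll rL^2$. We have not proved that the first term is sharp for every $L$. Our inputs are isotropic, and it would be valuable to have the corresponding law for random fields with a decaying spectrum. Finally, like the bound of [16], ours is driven by label noise and does not distinguish one PDE from another.

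## References

1. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.
2. S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021. arXiv:2009.14444.
3. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *J. ACM*, 2023.
4. T. Chen, H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks*, 1995.
5. J.-P. Demailly. Singular Hermitian metrics on positive line bundles. In *Complex Algebraic Varieties*, Lecture Notes in Math. 1507, 1992.
6. J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book. (Background on psh functions.)
7. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013. (Background on spherical harmonics.)
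8. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
9. S. Kikuta. Carathéodory measure hyperbolicity and positivity of canonical bundles. *Proc. Amer. Math. Soc.*, 2011.
10. M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.
11. S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.*, 2022.
12. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
13. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
14. L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 2021.
15. V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.
16. A. Mukherjee, A. Roy. Size lowerbounds for deep operator networks. *TMLR*, 2024. arXiv:2308.06338.
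17. T. J. Peter. A modular law of robustness: heterogeneous mixtures, vector-valued predictors, and dependent data. arXiv:2612.36590, 2026.
18. Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
19. Y. Wu, H. Huang, H. Zhang. A law of robustness beyond isoperimetry. *ICML*, 2023. arXiv:2202.11592.
20. Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834, 2004.
21. Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
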